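# The Exact Price of Convexity in Learning Confidence Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The confidence-set support vector machine (CSVM) of Wang and Qiao (2018) controls two non-coverage rates and minimizes a convex surrogate of the ambiguity. We determine exactly how much ambiguity this approach can cost. The benchmark is the best linear rule of norm at most $B$ that covers both classes, with its ambiguity band widened by a factor $1+\gamma$. Consider all methods built from a kernel, convex surrogates and a penalty of at least $B^{-2t}$, where $k<t<k+2$ and $k$ is odd. As $B\to\infty$, their best worst-case ratio to the benchmark is $(T_k(1+\gamma)+1)/(T_k(1+\gamma)-1)$, where $T_k$ is the Chebyshev polynomial. The unmodified CSVM with a polynomial kernel attains this ratio. We also prove lower bounds for all statistical query algorithms.

*Keywords:* Classification with confidence, Kernel methods, Approximation ratio, Statistical queries

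## 1 Introduction

Let $(X,Y)$ have an unknown distribution, with $Y\in\{-1,1\}$. Classification with confidence (Lei, 2014) asks for two regions $C_{-1}$ and $C_1$ that together fill the sample space. Region $C_j$ should miss at most a fraction $\alpha_j$ of class $j$. The probability of the overlap, called the *ambiguity*, should be small.

Wang and Qiao (2018) take $C_j=\{x:jf(x)\ge-\varepsilon\}$ and learn $f$ and $\varepsilon$ from one convex program. Their finite-sample theory bounds the non-coverage rates and the excess hinge risk within a ball of a reproducing kernel Hilbert space (RKHS). This need not make the ambiguity small, even when a linear rule has little ambiguity. We ask how large the loss can be, and whether another kernel or surrogate would reduce it.

We answer both questions exactly. The optimal ratio is a step function of the exponent of the norm budget, with a jump at each odd integer, and the CSVM attains every step. Up to the gain from random guessing, the first step cannot be improved by any statistical query algorithm. For small errors, the exponent needed by the CSVM matches a statistical query lower bound up to a factor $O(\log(1/\gamma))$.

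Our benchmark comes from the fully reliable learning model of Kalai et al. (2012). Kanade and Thaler (2014) learn halfspaces in that model using one-sided polynomial approximations and a hinge-loss program. Their degree grows with the weight of the halfspace. The two boundaries of Wang and Qiao are parallel, and this makes our degree independent of $B$. Kalan et al. (2026) give minimax rates for excess ambiguity up to logarithms. They leave open how their surrogate guarantees relate to the ambiguity itself.

The closest lower bounds concern ordinary classification. Ben-David et al. (2012) found the best ratio of convex surrogates for linear predictors up to a constant. Daniely et al. (2014) treated all kernels and matched the upper bound of Birnbaum and Shalev-Shwartz (2012) up to polylogarithmic factors. We borrow their plan of lifting a one-dimensional example to a sphere. We know of no earlier exact ratio over all kernels for either problem. Two further arguments give it here: a first-order condition along a Chebyshev direction, and a fixed-point reweighting that forces the learned function to be nearly constant.

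For statistical queries we use the hidden-direction method of Diakonikolas et al. (2017, 2023), with a polynomial embedding as in Diakonikolas and Kane (2022). Diakonikolas et al. (2024) proved an exponent $\Omega(\log(1/\delta))$ for reliably learning Gaussian halfspaces to error $\delta$. Our distribution-free bound gains a factor $\gamma^{-1/2}/\log(1/\gamma)$. A related moment-matching construction for margin halfspaces appears in *Learning with Erasures* (arXiv:2612.39885).

Sections 2 and 3 define the benchmark and the methods. Section 4 states the exact ratio, Section 5 treats statistical query algorithms, and Section 6 gives a small example. All proofs are in the Supplementary Material.

## 2 Background and notations

The sample space $\mathcal X$ is the closed unit ball of $\ell_2$. All our hard distributions are finite-dimensional. Write $\pi_j=P(Y=j)>0$, write $P_j$ for the law of $X$ given $Y=j$, and write $Q\phi=\int\phi\,dQ$. The pair $(f,\varepsilon)$ has ambiguity $R(f,\varepsilon)=P(|f(X)|\le\varepsilon)$ and non-coverage rates $P_j(jf(X)<-\varepsilon)$.

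Fix $B\ge1$ and $\gamma>0$. An affine function $u(x)=\langle w,x\rangle+w_0$ is *admissible* if $\|w\|^2+w_0^2\le B^2$ and $Yu(X)\ge-1$ almost surely. Thus the rule $(u,1)$ covers both classes completely. The benchmark is
$$A(P)=\inf_{u\text{ admissible}}P\big(|u(X)|<1+\gamma\big).$$
Since $u=0$ is admissible, $A(P)$ is defined for every $P$.

Throughout, $k$ is a positive odd integer, and $T_k$ is defined by $T_k(\cos\theta)=\cos k\theta$. This polynomial is odd, is at least $-1$ on $[-1,\infty)$, and increases on $[1,\infty)$, where $T_k(x)\ge x$. Put
$$\rho_k=\frac{T_k(1+\gamma)+1}{T_k(1+\gamma)-1}=\coth^2\Big(\frac k2\operatorname{arcosh}(1+\gamma)\Big).$$
In particular, $\rho_1=1+2/\gamma$.

## 3 Learning confidence sets using convex surrogates

A *surrogate* is a convex function $\ell:\mathbb R\to[0,\infty)$ with $\ell(0)=1$ and $\ell(x)\to0$ as $x\to\infty$. Examples are the hinge, squared hinge, logistic and exponential losses. A *kernel* is a continuous positive semidefinite function $K$ on $\mathcal X^2$ with $K(x,x)\le1$. Its RKHS is $\mathcal H_K$.

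Take surrogates $\ell,\psi$, levels $\alpha_{\pm1}\in(0,1)$ and a penalty $\lambda>0$. Over $f=h+b$ with $h\in\mathcal H_K$ and $b\in\mathbb R$, and over $\varepsilon\ge0$, consider
$$\min\ E\,\ell(Yf(X)-\varepsilon)+\lambda\|h\|^2\quad\text{subject to}\quad P_j\,\psi(jf+\varepsilon)\le\alpha_j,\quad j=\pm1.\tag{1}$$
A solution always exists, and the constraints keep its non-coverage rates at most $\alpha_j$.

The CSVM is the case $\ell(x)=\psi(x)=(1-x)_+$. On data, $P$ is replaced by the empirical distribution. The polynomial kernel of degree $k$ is $K_k(x,x')=\{(1+\langle x,x'\rangle)/2\}^k$.

## 4 Theoretical Properties

We first study the population program and then turn to samples.

### 4.1 The exact ambiguity ratio

**Theorem 1.** *For every $P$, all levels and every $\lambda>0$, each solution of the CSVM with kernel $K_k$ satisfies*
$$R(f,\varepsilon)\le P\big(Yf(X)<1+\varepsilon\big)\le\rho_kA(P)+3\gamma^{-1}(4B)^k\sqrt\lambda .$$

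The proof allows nonnegative weights in the constraints. It therefore also covers each iterate of the adaptively weighted CSVM of Wang and Qiao.

Theorem 1 gives the ratio $\rho_k$ once $\lambda\ll B^{-2k}$. Our main result shows that no kernel or surrogate does better until $\lambda$ falls to the order $B^{-2(k+2)}$.

**Theorem 2.** *Fix $k$, $\gamma$, surrogates $\ell,\psi$, levels $\alpha_{\pm1}$, priors $\pi_{\pm1}$ and $\kappa\in(0,1)$. There is a constant $C$ with the following property. For every $B\ge C$, every kernel $K$ and every $\lambda\ge CB^{-2(k+2)}$, there is a finitely supported $P$ with these priors such that*
$$A(P)\le\pi_{-1}+\frac{\pi_1}{\rho_k}+\kappa,$$
*while every solution of (1) satisfies $P(|f(X)|<\varepsilon)\ge1-\kappa$.*

To combine the two theorems, define a *kernel method of exponent $t$*. It has fixed surrogates and levels, chooses for each $B$ a kernel and a penalty $\lambda\ge B^{-2t}$, and returns a solution of (1). Its output has $\|h\|=O(B^t)$. It *has ratio $\rho$* if
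$$\limsup_{B\to\infty}\ \sup_P\ \{R(f,\varepsilon)-\rho A(P)\}\le0 .$$

**Corollary 1.** *For $k<t<k+2$, the smallest ratio of a kernel method of exponent $t$ is exactly $\rho_k$. The CSVM with kernel $K_k$ and $\lambda=B^{-2t}$ attains it.*

The upper bound is Theorem 1. The lower bound is Theorem 2 with $\pi_{-1}$ and $\kappa$ small, so the extremal distributions have one rare class. For balanced classes, Theorem 2 gives the lower bound $1+1/T_k(1+\gamma)$.

### 4.2 Finite-sample properties

Take $n$ independent observations, of which $n_j$ are in class $j$. For $\zeta\in(0,1)$ put
$$\delta_m=\frac{9\lambda^{-1/2}+4+\sqrt{\log(4/\zeta)}}{\sqrt m}.$$

**Theorem 3.** *(i) For every $P$, the following holds with probability at least $1-\zeta$. If both classes are observed, each solution of the empirical CSVM with kernel $K_k$ satisfies*
$$P_j(j\hat f<-\hat\varepsilon)\le\alpha_j+\delta_{n_j},\qquad R(\hat f,\hat\varepsilon)\le\rho_kA(P)+3\gamma^{-1}(4B)^k\sqrt\lambda+2\rho_k\delta_n .$$

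*(ii) In the setting of Theorem 2, almost surely, every solution of the empirical version of (1) has ambiguity at least $1-\kappa$ for all large $n$.*

Thus $n_j\gg B^{2t}$ observations per class suffice for the ratio in Corollary 1. More data at the same penalty do not improve it.

## 5 Algorithms

Theorem 2 fixes the kernel and penalty in advance and uses the thresholds returned by (1). We now consider algorithms without these restrictions.

A *statistical query learner* (Kearns, 1998) knows $B$, $\gamma$ and the priors, and may be randomized. It adaptively chooses $j$ and a measurable $\phi:\mathcal X\to[-1,1]$, and receives $P_j\phi$ up to an adversarial error $\tau$. It outputs any two regions with union $\mathcal X$. It has *exponent $t>0$* if $\tau=B^{-t}$ and the number of queries is polynomial in $B$. This tolerance is the sampling error of $B^{2t}$ observations, so $t$ has the same scale as before.

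We say that the learner *fails on $P$* if, for some valid way of answering, its output satisfies
$$P(C_{-1}\cap C_1)+P_{-1}(C_{-1}^c)+P_1(C_1^c)\ge1-2\tau\tag{2}$$
with probability at least $0.99$. For comparison, a rule that ignores $X$ and guesses makes the left side equal to $1$.

**Theorem 4.** *Fix $\gamma$, the priors and a statistical query learner of exponent $t$.*

*(i) If $t<3$ and $\kappa>0$, then for all large $B$ the learner fails on some $P$ with $A(P)\le\pi_{-1}+\pi_1/\rho_1+\kappa$.*

*(ii) Let $\gamma\le1/144$ and let $\beta\ge1$ be an integer. If $t<\beta\lfloor1/(6\sqrt\gamma)\rfloor$, then for all large $B$ the learner fails on some $P$ with $A(P)\le1-\pi_1\gamma^{\beta/2}$.*

By (i), a learner with $t<3$ that respects the levels has ratio at least $(1-\alpha_{-1}-\alpha_1)\rho_1$. The linear CSVM approaches this value when combined with guessing. Run it at very small levels, and answer $\{-j\}$ on a random fraction $\alpha_j$ of its ambiguous points.

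For (ii), take balanced classes and $\delta=\gamma^{\beta/2}/8$. Suppose a learner guarantees non-coverage rates at most $\delta$ and ambiguity at most $A(P)+\delta$. On the distribution in (ii), the left side of (2) is then at most $1-\delta$. Hence the learner needs
$$t\ge\frac{\log(1/(8\delta))}{6\sqrt\gamma\,\log(1/\gamma)} .$$
By Theorem 3, the CSVM gives these guarantees with $t=O(\gamma^{-1/2}\log(1/\delta))$.

## 6 Numerical Illustration

For $\gamma=0.1$, Corollary 1 gives the following values.

| Exponent $t$ | $(1,3)$ | $(3,5)$ | $(5,7)$ | $(7,9)$ |
|---|---|---|---|---|
| Optimal ratio | 21 | 2.95 | 1.55 | 1.20 |

The first entry can be seen on the real line. Let $u=1.1X$. In class $1$, let $u=1.1$ with probability $20/21$ and $u=-1$ otherwise. In class $-1$, let $u=1$. With $\pi_{-1}=0.01$ we have $A(P)<0.058$.

The two class means are equal. By (7) below, the population CSVM with kernel $K_1$ therefore returns a constant $f$, with ambiguity $1$, for every penalty and all levels. Its adaptive weights all equal $1$, so reweighting changes nothing. With kernel $K_3$, Theorem 1 bounds the ambiguity by $0.17+O(\sqrt\lambda)$.

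## 7 Conclusion and future works

Within the family (1), no choice of kernel or convex losses improves the worst-case ambiguity ratio of the CSVM at the exponents covered by Corollary 1.

Three questions remain. Our upper bound uses a benchmark with zero non-coverage, and the best ratio against benchmarks with positive non-coverage is unknown. We have not found the exact ratio for balanced classes. For statistical query learners with $t>3$, a factor $\log(1/\gamma)$ in the exponent remains, so nonconvex methods may beat the later steps.

---

# Supplementary Material

## Proofs

### Basic properties of the program

A surrogate is nonincreasing, is strictly decreasing wherever it is positive, and tends to $\infty$ at $-\infty$. Define $s_j>0$ by $\psi(s_j)=\alpha_j$, and put
$$F(x)=\sum_j\pi_j\,\ell(x-s_{-j}).$$
The constant rule $h=0$, $b=(s_1-s_{-1})/2$, $\varepsilon=(s_1+s_{-1})/2$ is feasible and has objective value $F(0)$.

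Since $|h(x)|\le\|h\|$, any rule that does at least as well satisfies
$$\lambda\|h\|^2\le F(0),\qquad\pi_j\,\ell(\|h\|+jb-\varepsilon)\le F(0)\quad(j=\pm1).\tag{3}$$
These inequalities bound $\|h\|$ and $\varepsilon+|b|$. A continuous convex function attains its minimum on a closed bounded convex subset of a Hilbert space, so (1) has a solution. By strict convexity, all solutions have the same $h$, which we denote by $h_P$.

### Proof of Theorem 1

The pair $(f,\varepsilon)=(0,1)$ is feasible with value $2$. Hence a solution has $\lambda\|h\|^2\le2$.

Let $u$ be admissible and put $g=T_k(u)$. The kernel $K_k$ has feature map $\tilde x^{\otimes k}$, where $\tilde x=(1,x)/\sqrt2$. Both $u$ and the constant $1$ are linear in $\tilde x$, with coefficient norm at most $\sqrt2B$. So $\|u^i\|\le(\sqrt2B)^k$ for $0\le i\le k$. By the recurrence $T_{i+1}=2xT_i-T_{i-1}$, the absolute coefficients of $T_k$ sum to at most $(1+\sqrt2)^k$. Thus $\|g\|\le(4B)^k$.

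Write $T=T_k(1+\gamma)$, $G=\{Yu(X)\ge1+\gamma\}$ and $Z=Yg(X)=T_k(Yu(X))$. Then $Z\ge-1$ almost surely, and $Z\ge T$ on $G$. Admissibility also gives $P(G^c)=P(|u|<1+\gamma)$.

For $\theta>0$ the pair $(f+\theta g,\varepsilon+\theta)$ is feasible, because $Yf+\varepsilon$ increases by $\theta(Z+1)\ge0$. Put $V=1+\varepsilon-Yf(X)$. The objective loss of the new pair is $(V+\theta(1-Z))_+$. Its right derivative at $\theta=0$ is
$$(1-Z)\mathbf 1\{V>0\}+(1-Z)_+\mathbf 1\{V=0\}.$$
This is at most $-(T-1)\mathbf 1\{V>0\}$ on $G$, and at most $2$ on $G^c$. Optimality and dominated convergence give
$$0\le-(T-1)P(G,\,V>0)+2P(G^c)+2\lambda\|h\|\,\|g\|.$$
Since $2\lambda\|h\|\le3\sqrt\lambda$ and $T-1\ge\gamma$, we obtain
$$P(V>0)\le\Big(1+\frac2{T-1}\Big)P(G^c)+3\gamma^{-1}(4B)^k\sqrt\lambda .$$
The factor in parentheses is $\rho_k$. Take the infimum over $u$, and note that $|f|\le\varepsilon$ implies $V>0$. ∎

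### Proof of Theorem 2

We construct two laws on the line with matching moments, and then hide them on a sphere so that their kernel means are close. A small reweighting then forces the solution to be nearly constant.

**Lemma 1.** *For every $\kappa>0$ there are finitely supported laws $\nu_1$ on $[-1,\infty)$ and $\nu_{-1}$ on $(-\infty,1]$ whose moments agree up to order $k+1$, with $\nu_1(\{1+\gamma\})\ge1-1/\rho_k-\kappa$. For $k=1$ the supports are $\{1+\gamma,-1\}$ and $\{1,-M\}$ for some $M>1$.*

*Proof.* For nodes $x_0>\dots>x_N$, the divided-difference weights $c_i=\prod_{l\ne i}(x_i-x_l)^{-1}$ have sign $(-1)^i$. They annihilate all polynomials of degree less than $N$. Normalizing the even and odd weights separately gives two laws whose moments agree up to order $N-1$.

First take $x_0=1+\gamma$ and $x_i=\cos((i-1)\pi/k)$ for $1\le i\le k+1$. Then $T_k(x_i)=1$ for odd $i$, and $T_k(x_i)=-1$ for even $i\ge2$. Let $p$ be the mass of $x_0$ under the even law. Integrating $T_k$ under both laws gives $pT_k(1+\gamma)-(1-p)=1$. Hence $p=1-1/\rho_k$.

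Now add the node $x_{k+2}=-M$, whose index is odd. The moments then agree up to order $k+1$. After all weights are multiplied by $M$, each old weight has changed by the factor $M/(x_i+M)$, which tends to $1$ as $M\to\infty$. The new weight tends to $0$, because the weights sum to zero. So the mass at $x_0$ tends to $p$. Take $M$ large, and let $\nu_1$ and $\nu_{-1}$ be the even and odd laws. ∎

We state the next lemma for a product of spheres, as Theorem 4 requires. Let $U$ be the uniform law on $\Omega=(S^{d-1})^a$. For $v,\xi\in\Omega$ put
$$z_v(\xi)=\big(\sqrt d\,\langle v_i,\xi_i\rangle\big)_{i\le a}.$$
Given a law $\mu$ on $[-\sqrt d,\sqrt d]^a$, define $Q^v_\mu$ by drawing $z\sim\mu$ and then drawing $\xi$ uniformly subject to $z_v(\xi)=z$. Let $\mu_0$ be the law of $z_v$ under $U$, so that $Q^v_{\mu_0}=U$.

**Lemma 2.** *Let $d>\max(M^2,2)$. Suppose each of $\mu,\mu'$ is supported in $[-M,M]^a$ or equals $\mu_0$, and that their moments of order less than $r$ agree. For bounded measurable $\phi$, put $D_\phi(v)=Q^v_\mu\phi-Q^v_{\mu'}\phi$. Then:*

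*(i) $\|D_\phi\|_{L^2(U)}\le Cd^{-r/2}\|\phi\|_{L^2(U)}$.*

*(ii) If $|\phi|\le1$, $t'<r/2$ and $p>0$, then $U(|D_\phi|>d^{-t'})\le C'd^{-p}$.*

*Here $C$ depends only on $a,M,r$, and $C'$ depends also on $t',p$.*

*Proof.* We use the Funk–Hecke formula and Laplace's integral (Atkinson and Han, 2012, Chapter 2). A spherical harmonic $\phi$ of degree $m$ has average $G_m(x)\phi(v)$ over $\{\xi:\langle v,\xi\rangle=x\}$. Here
$$G_m(x)=E\big(x+\mathrm i\sqrt{1-x^2}\,\Theta\big)^m$$
is a polynomial of degree $m$, and $\Theta$ is one coordinate of a uniform point on $S^{d-2}$.

If $v\sim U$ and $\xi\sim Q_\mu^v$, then $\xi\sim U$. By Jensen's inequality, the map $\phi\mapsto D_\phi$ is therefore bounded on $L^2(U)$. It multiplies the harmonic component of multi-degree $\mathbf m=(m_1,\dots,m_a)$ by
$$c_{\mathbf m}=\int\prod_iG_{m_i}(z_i/\sqrt d)\,d(\mu-\mu')(z).$$
Write $|\mathbf m|=\sum_im_i$. Moment matching gives $c_{\mathbf m}=0$ for $|\mathbf m|<r$.

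Let $|x|\le M/\sqrt d$ and $m\ge m'\ge0$. Since $x^2+(1-x^2)\Theta^2\le1$,
$$|G_m(x)|\le E(x^2+\Theta^2)^{m'/2}\le C_{M,m'}\,d^{-m'/2}.$$
Given an integer $L$ with $1\le L\le|\mathbf m|$, choose $m_i'\le m_i$ with sum $L$. The law $\mu_0$ contributes nothing to $c_{\mathbf m}$ when $\mathbf m\neq0$. Hence
$$\sup_{|\mathbf m|\ge L}|c_{\mathbf m}|\le C_L\,d^{-L/2}.\tag{4}$$
Taking $L=r$ proves (i).

For (ii), we first show that a component $g$ of multi-degree $\mathbf m$ satisfies $\|g\|_q\le(q-1)^{|\mathbf m|/2}\|g\|_2$ for $q\ge2$. This inequality holds for polynomials of degree $|\mathbf m|$ in standard Gaussian variables (Janson, 1997, Chapter 5). Extend $g$ to a polynomial that is homogeneous in each block. For Gaussian blocks $Z_i$ we have $g(Z)=Wg(\xi)$, where $W=\prod_i\|Z_i\|^{m_i}$ is independent of $\xi\sim U$. Since $\|W\|_2\le\|W\|_q$, the inequality passes to $U$.

Split $D_\phi$ into the parts with $|\mathbf m|<L$ and $|\mathbf m|\ge L$. The first has $L^q$ norm $O(d^{-r/2})$. The second has $L^2$ norm $O(d^{-L/2})$, by (4). Markov's inequality gives
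$$U(|D_\phi|>d^{-t'})=O\big(d^{-q(r/2-t')}+d^{2t'-L}\big).$$
Choose $q$ and $L$ large. ∎

**Lemma 3.** *Let $S\subset\mathcal X$ be finite, and let $P^{(i)}\to P$ be laws on $S\times\{-1,1\}$, all with positive priors. Any sequence of solutions of (1) for $P^{(i)}$ is relatively compact, and its limit points solve (1) for $P$. In particular, $P\mapsto h_P$ is continuous.*

*Proof.* Each $h_{P^{(i)}}$ lies in the span of $\{K(x,\cdot):x\in S\}$, so (3) gives relative compactness. Limit points are feasible for $P$ by continuity.

Take any rule feasible for $P$ and increase its $\varepsilon$ by $\theta>0$. Both constraints become strict, because $\psi$ strictly decreases where it is positive and $\alpha_j>0$. The new rule is thus feasible for $P^{(i)}$ when $i$ is large. Compare objective values, let $i\to\infty$, and then let $\theta\to0$. This shows that limit points are optimal. Continuity follows from the uniqueness of $h_P$. ∎

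For two laws on $\mathcal X$, define $\Delta(Q_1,Q_{-1})=\sup_{\|h\|\le1}(Q_1h-Q_{-1}h)$.

**Lemma 4.** *Fix the surrogates, levels, priors and $\kappa\in(0,1)$. There is $c>0$ such that the following holds for every $K$ and $\lambda$. If $Q_{\pm1}$ are finitely supported and $\Delta(Q_1,Q_{-1})^2\le c\lambda$, then there are class laws $P_j\le(1+\kappa)Q_j$ for which every solution of (1) has $P(|f|<\varepsilon)\ge1-\kappa$.*

*Proof.* Let $\mathcal Q$ be the compact convex set of pairs of laws with $P_j\le(1+\kappa)Q_j$. Map each pair $P\in\mathcal Q$ to the set of $P'\in\mathcal Q$ that minimize $P_1'h_P-P_{-1}'h_P$. These sets are nonempty and convex, and the graph is closed by Lemma 3. Kakutani's theorem gives a fixed point $P$.

Let $(h+b,\varepsilon)$ be any solution for this $P$, and put
$$D=P_1h-P_{-1}h,\qquad\Sigma=\sum_jQ_j|h-Q_jh|.$$
Let $\chi_j=\operatorname{sign}(h-Q_jh)$. The laws $P'_j$ with densities $1-\frac\kappa2j(\chi_j-Q_j\chi_j)$ relative to $Q_j$ form a pair in $\mathcal Q$. They satisfy
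$$jP_j'h=jQ_jh-\tfrac\kappa2Q_j|h-Q_jh|.$$
The fixed-point property therefore gives
$$D+\tfrac\kappa2\Sigma\le Q_1h-Q_{-1}h\le\Delta\|h\|.\tag{5}$$

The next two inequalities hold for any $P$ and any of its solutions. Let $y_j=jP_jf$, so that $y_1+y_{-1}=D$. Jensen's inequality and the constraints give $\psi(y_j+\varepsilon)\le\alpha_j$. Hence
$$y_j+\varepsilon\ge s_j,\qquad y_j-\varepsilon=D-(y_{-j}+\varepsilon)\le D-s_{-j}.\tag{6}$$
Apply Jensen's inequality to the objective and compare with the constant rule. This yields
$$F(D)+\lambda\|h\|^2\le F(0).\tag{7}$$

Since $F$ strictly decreases on $(-\infty,0]$, we have $D\ge0$. Put $\Lambda=F(-1)-F(0)>0$. Convexity gives $F(0)-F(D)\le\Lambda D$. By (5) and (7), $\lambda\|h\|^2\le\Lambda\Delta\|h\|$, and so $\Delta\|h\|\le\Lambda\Delta^2/\lambda\le\Lambda c$. Returning to (5),
$$0\le D\le\Lambda c,\qquad\Sigma\le2\Lambda c/\kappa .$$

Let $s_*=\min_js_j$ and choose $c=\kappa^2s_*/(16\Lambda)$. Then $D\le s_*/2$, so (6) gives $|P_jf|\le\varepsilon-s_*/2$. Moreover,
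$$P_j|f-P_jf|\le2P_j|h-Q_jh|\le4\Sigma\le\kappa s_*/2 .$$
Markov's inequality gives $P_j(|f|\ge\varepsilon)\le\kappa$ for both classes. ∎

We now prove the theorem. Take $\nu_{\pm1}$ from Lemma 1. Let $a=1$ and $d=\lfloor B^2\rfloor$, with $B$ large enough for Lemma 2, and regard $S^{d-1}$ as a subset of $\mathcal X$.

Since $K$ is continuous, $\mathcal H_K$ has a countable orthonormal basis $(\phi_i)$, and $\sum_i\phi_i(x)^2=K(x,x)\le1$. Lemma 2(i) with $r=k+2$ gives
$$\int\Delta(Q^v_{\nu_1},Q^v_{\nu_{-1}})^2\,dU(v)=\sum_i\|D_{\phi_i}\|_{L^2(U)}^2\le C_0^2\,d^{-(k+2)},$$
where $C_0$ does not depend on $K$ or $B$. Fix a $v$ for which the integrand is at most this bound.

Each $Q^v_{\nu_j}$ is a finite mixture of uniform laws on subspheres. Replace each uniform law by the empirical law of $N$ draws from it. This changes its kernel mean by at most $1/N$ in expected squared norm. For large $N$ we therefore obtain finitely supported $Q_j$ with
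$$\Delta(Q_1,Q_{-1})\le2C_0\,d^{-(k+2)/2}.$$
Under $Q_j$, the function $u(x)=\sqrt d\langle v,x\rangle$ still has law $\nu_j$.

If $C$ is large and $\lambda\ge CB^{-2(k+2)}$, Lemma 4 applies. It gives a distribution $P$ with the required ambiguity. Since $P_j\le(1+\kappa)Q_j$, the function $u$ is admissible for $P$, and
$$A(P)\le\pi_{-1}+\pi_1(1+\kappa)(1/\rho_k+\kappa)\le\pi_{-1}+\pi_1/\rho_k+3\kappa .$$
Replace $\kappa$ by $\kappa/3$. ∎

### Proof of Theorem 3

(i) Let $s=\sqrt{2/\lambda}$ and $\varphi(x)=\min\{1,(1-x)_+\}$. Consider the functions
$$(x,y)\mapsto\varphi(yh(x)+c_y),\qquad\|h\|\le s,\quad c_{\pm1}\in\mathbb R.$$
Restricting to $|c_y|\le s+1$ does not change this class. By contraction, its Rademacher complexity on $m$ points is at most $(3s+2)/\sqrt m$.

We use the standard bound for $[0,1]$-valued classes (Mohri et al., 2012, Chapter 3). With probability at least $1-\zeta/4$, every expectation exceeds its empirical mean by at most twice the complexity plus $\sqrt{\log(4/\zeta)/(2m)}$. This total is at most $\delta_m$. Apply the bound to the whole sample and, conditionally on the labels, to each class.

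An empirical solution has $\|\hat h\|\le s$. The coverage bounds follow from
$$\mathbf 1\{yf<-\varepsilon\}\le\varphi(yf+\varepsilon)\le(1-yf-\varepsilon)_+.$$
For the ambiguity, use
$$\mathbf 1\{|f|\le\varepsilon\}\le\varphi(yf-\varepsilon)\le\mathbf 1\{yf<1+\varepsilon\}.$$
Theorem 1, applied to the empirical law $\hat P$, then gives
$$R(\hat f,\hat\varepsilon)\le\rho_kA(\hat P)+3\gamma^{-1}(4B)^k\sqrt\lambda+\delta_n .$$

Fix an admissible $u$ that is within $n^{-1/2}$ of the infimum $A(P)$. It is almost surely admissible for $\hat P$. Hoeffding's inequality gives $A(\hat P)\le A(P)+\delta_n$ with probability at least $1-\zeta/4$. A union bound over the four events proves (i).

(ii) The support of $P$ is finite, so $\hat P\to P$ almost surely. Suppose that infinitely many $n$ had an empirical solution with ambiguity below $1-\kappa$. By Lemma 3, a subsequence of these solutions converges to a population solution, which has $P(|f|<\varepsilon)\ge1-\kappa$. The finitely many strict inequalities $|f(x)|<\varepsilon$ then hold far along the subsequence. This is a contradiction. ∎

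### Proof of Theorem 4

**Lemma 5.** *Let $\mu_{\pm1}$ be compactly supported laws on $\mathbb R^a$ whose moments of order less than $r$ equal those of $N(0,I_a)$. Suppose that no nonzero polynomial of degree less than $r$ vanishes on either support. Then there are laws $\mu_j^d$, with $d\mu_j^d/d\mu_j\to1$ uniformly as $d\to\infty$, that have the following property.*

*For each $d$, fix a measurable map $\iota:\Omega\to\mathcal X$. Let $P_j^v$ be the law of $\iota(\xi)$ under $Q^v_{\mu_j^d}$. Fix $t'<r/2$ and a learner that makes polynomially many queries in $d$, with tolerance $\tau\ge d^{-t'}$. For all large $d$, the learner fails on $P^v$ for some $v$.*

*Proof.* The moments of $\mu_0$ tend to the Gaussian moments as $d\to\infty$. By the support condition, the monomials of degree less than $r$ have an invertible Gram matrix in $L^2(\mu_j)$. So there is a polynomial $p_{j,d}$ of degree less than $r$, with coefficients tending to zero, such that $\mu_j^d=(1+p_{j,d})\mu_j$ matches the moments of $\mu_0$ of order less than $r$. For large $d$ this is a probability law.

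Fix the learner's random seed, and answer each query $\phi$ by $U(\phi\circ\iota)$. Append the indicators of $C_{-1}^c$ and $C_1^c$ to the list of queries. This list does not depend on $v$.

Apply Lemma 2(ii) with $p$ large, and take a union bound. For all but an $o(1)$ fraction of $v$, uniformly in the seed, every listed $\phi$ satisfies
$$|P_j^v\phi-U(\phi\circ\iota)|\le\tau,\qquad j=\pm1.$$
By Fubini's theorem, some $v$ has this property with probability at least $0.99$ over the seed.

For this $v$, answer $U(\phi\circ\iota)$ whenever that answer is valid, and answer truthfully otherwise. On the event above, the run is the one just described, and $P_{-j}(C_j^c)\le P_j(C_j^c)+2\tau$. Therefore
$$1-P(C_{-1}\cap C_1)=\sum_jP(C_j^c)\le\sum_j\big\{P_j(C_j^c)+2\tau\pi_{-j}\big\},$$
which is (2). ∎

**Part (i).** We may assume $\kappa<1$. Take the laws of Lemma 1 with $k=1$, and mix each with an atom of mass $\kappa$ at $0$. They now have three atoms each, a common mean $\bar u$ and a common variance $\sigma^2>0$. Their standardized versions satisfy Lemma 5 with $a=1$ and $r=3$.

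Let $\iota$ be the identity and let $d=\lfloor(B^2-\bar u^2)/\sigma^2\rfloor$. Then $u(x)=\bar u+\sigma\sqrt d\langle v,x\rangle$ is admissible for $P^v$. For large $B$,
$$A(P^v)\le\pi_{-1}+\pi_1/\rho_1+3\kappa.$$
Choose $t'\in(t/2,3/2)$. Then $B^{-t}\ge d^{-t'}$ for large $B$, and Lemma 5 applies. Replace $\kappa$ by $\kappa/3$.

**Part (ii).** Put $q=\lfloor1/(6\sqrt\gamma)\rfloor\ge2$, $N=q\beta$, $a=2\beta$ and $r=2N$. For $z\sim N(0,I_a)$, the variable $W=\|z\|^2/2$ has the Gamma law with shape $\beta$. We use two classical quadrature rules for this law (Gautschi, 2004), whose nodes are zeros of Laguerre polynomials:

- The Gauss rule $\omega_{-1}$ is supported on the zeros of $L_N^{(\beta-1)}$.
- The Gauss–Radau rule $\omega_1$ is supported on $0$ and the zeros of $L_N^{(\beta)}$.

Both have positive weights and are exact up to degree $2N-1$. The Laguerre identities below are in Szegő (1975, Section 5.1).

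*The mass at zero.* Since $L_N^{(\beta)}=\sum_{i\le N}L_i^{(\beta-1)}$, orthogonality gives $EL_N^{(\beta)}(W)=1$. Integrating this polynomial under $\omega_1$ yields
$$\omega_1(\{0\})=\frac1{L_N^{(\beta)}(0)}=\binom{N+\beta}{\beta}^{-1}\ge\{e(q+1)\}^{-\beta}>\gamma^{\beta/2}.\tag{8}$$
The last step uses $e(q+1)\le e/(4\sqrt\gamma)$.

*The location of the nodes.* For $c\ge2$, the function $y(x)=e^{-x/2}x^{c/2}L_N^{(c-1)}(x)$ tends to zero at $0$ and at $\infty$. It satisfies
$$4x^2y''=\{x^2-(4N+2c)x+c(c-2)\}\,y .$$
For $x>0$, the braces are positive outside the interval
$$I_c=\Big[\frac{c(c-2)}{4N+2c},\ 4N+2c\Big].$$
So $y$ has no positive local maximum or negative local minimum outside $I_c$. A zero outside $I_c$ would force one, between that zero and either $0$ or $\infty$. Hence all zeros of $L_N^{(c-1)}$ lie in $I_c$.

Taking $c=\beta+1\le N$ shows that $\omega_1$ is supported in $[0,6N]$. For $\beta\ge4$, taking $c=\beta$ shows that $\omega_{-1}$ is supported in $[\beta^2/(12N),\infty)$. The same holds for $\beta\le3$. Indeed, the reciprocals of the zeros of $L_N^{(\beta-1)}$ sum to $N/\beta$, so each zero is at least $\beta/N$.

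*The hard distribution.* Let $\mu_j$ be the rotation-invariant law on $\mathbb R^a$ under which $\|z\|^2/2\sim\omega_j$. The spherical average of a polynomial of degree less than $2N$ is a polynomial in $W$ of degree less than $N$. So $\mu_j$ has the Gaussian moments of order less than $r$.

The support of $\mu_j$ meets every line through the origin in at least $2N$ points. Thus no nonzero polynomial of degree less than $r$ vanishes on it, and the hypotheses of Lemma 5 hold.

Let $\iota(\xi)=a^{-1/2}(\xi_i\xi_i^\top)_{i\le a}$, a unit vector in $\mathbb R^{ad^2}$. Then $W=\|z_v(\xi)\|^2/2=\frac{ad}2\langle\iota(v),\iota(\xi)\rangle$. Hence
$$u=1+\gamma-\frac{12\gamma N}{\beta^2}\,W$$
is affine in $X=\iota(\xi)$. Its coefficient norm is at most $C_1d$, where $C_1$ depends only on $\beta$ and $\gamma$. Take $d=\lfloor B/C_1\rfloor$.

In class $-1$ we have $u\le1$. In class $1$ we have $u\ge1+\gamma-72\gamma q^2\ge-1$. So $u$ is admissible. Since $u=1+\gamma$ when $W=0$, the strict inequality in (8) gives $A(P^v)\le1-\pi_1\gamma^{\beta/2}$ for large $B$.

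Finally, choose $t'\in(t,N)$. Then $t'<r/2$, and $B^{-t}\ge d^{-t'}$ for large $B$. Lemma 5 completes the proof. ∎
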